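# The limits of WASP: Accurate barycenters of subset posteriors force a Gaussian posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) replaces a full data posterior by the barycenter of measures computed on $K$ data subsets. Unlike a normal approximation, it assumes nothing about the shape of the posterior. We show that this freedom can rarely be used. For every model, prior, real functional, and local procedure, the error of the normal approximation is at most $C\varepsilon\log(e/\varepsilon)$. Here $\varepsilon$ combines the error of the barycenter, the frequentist bias of the posterior mean, and $K^{-1/2}$. Errors are averaged over the prior and measured relative to the posterior spread. The inequality holds at every sample size, with a universal constant and no regularity conditions. Its dependence on the barycenter error and on the bias is optimal up to the logarithm. For vector functionals learned at the parametric rate, an asymptotically accurate barycenter exists if and only if the Bernstein–von Mises property holds, and two subsets suffice to force this. At slower polynomial rates, accuracy for every $K$ forces a Gaussian posterior unless single subsets keep a non-negligible influence.

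## 1 Introduction

Divide-and-conquer Bayes runs a sampler on each of several data subsets and merges the outputs once. It has a simple competitor, which is to report a normal distribution with the right mean and variance. The case for merging whole distributions is that posteriors can be skewed, heavy tailed, or multimodal. It is therefore important to know whether a merging rule is accurate in problems where the normal approximation is poor.

The WASP of Srivastava, Cevher, Tran-Dinh, and Dunson [15] is the natural test case. It merges subset posteriors through their Wasserstein barycenter and needs no kernel or parametric family. It was proposed as a method for general Bayesian models.

This article proves a converse to the existing guarantees for WASP. We assume that the barycenter is close to the posterior and deduce that the posterior is close to a Gaussian. The local measures are arbitrary, so the conclusion cannot be avoided by changing the power of the likelihood, changing the local prior, or correcting bias. The finite sample theorem leaves two exceptions: few subsets, or a posterior mean with appreciable frequentist bias. Two asymptotic theorems address these exceptions in turn.

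Earlier work falls into three groups. The first gives sufficient conditions. WASP is consistent and has known contraction rates [15; 16]. Its agreement with the posterior at the scale of the posterior spread has been studied in regular parametric models [10] and for Gaussian priors in white noise [17]. In both settings the posterior is asymptotically or exactly normal.

The second group documents failures of particular combination rules [4; 14; 17]. For subsampling MCMC, Bardenet et al. [2] asked whether scalable methods can succeed where the normal approximation is poor, and Johndrow et al. [7] proved lower bounds on cost. We know of no earlier necessary condition on the posterior for a barycenter to be accurate.

The third group characterizes the normal law, and is closest to our work. In a location family, the best equivariant estimator from three or more observations is the sample mean only for Gaussian noise [8]. Kagan et al. [9, Corollary 4] showed the same when it is an average of two subsample estimators. Diaconis and Ylvisaker [5] characterized linear posterior means in exponential families. These results treat exact identities in structured models. Ours treat approximate identities and need only two assumptions:

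(a) The subsets are independent and identically distributed given the parameter.

(b) The functional of interest has finite prior variance.

As in [8], we use the orthogonality of the estimation error to translation invariant statistics. Testing with midranges shows that no subset can dominate the barycenter's mean. We then use the additivity of transport potentials under barycenters to pass from a Gaussian sampling distribution to a Gaussian posterior.

## 2 Preliminaries

We fix the model, recall the required properties of barycenters, and define the errors to be compared.

### 2.1 Notations

All spaces are standard Borel. The parameter $\theta$ has prior $\Pi$ and may be infinite dimensional. Given $\theta$, the observations $X_1,X_2,\ldots$ are independent with a common law $P_\theta$. The first $n=Km$ are divided into subsets $X_{[1]},\ldots,X_{[K]}$ of size $m$. We write $E_\theta$ for expectation given $\theta$, $E$ for joint expectation, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

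Let $\psi=\psi(\theta)\in\mathbb R^D$ satisfy $E\|\psi\|^2<\infty$. Its posterior $\Pi_n$ has mean $M_n$ and covariance $S_n$. The sampling law of $M_n$ given $\theta$ is $\mathcal L_\theta(M_n)$, with covariance $V_n=V_n(\theta)$. The Bayes risk and the squared bias are

$$R_n=E\|M_n-\psi\|^2,\qquad B_n=E\|E_\theta M_n-\psi\|^2 .$$

We exclude the trivial case $R_n=0$. The standard normal measure is $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 2.2 Wasserstein distance and barycenter

Let $W_2$ be the quadratic Wasserstein distance, and let $\nu^\circ$ be $\nu$ translated to have mean zero. Then $W_2^2(\mu,\nu)$ is the squared distance between the means plus $W_2^2(\mu^\circ,\nu^\circ)$.

Gelbrich's inequality [6] states that $W_2$ does not increase when both measures are replaced by normal laws with the same means and covariances. The Powers–Størmer inequality [13] gives

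$$W_2^2\{\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\}\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\sqrt D\,\|\Sigma-\Sigma'\|_F. \tag{1}$$

A barycenter $\bar\nu$ of $\nu_1,\ldots,\nu_K$ minimizes $\sum_kW_2^2(\cdot,\nu_k)$. One always exists, and for $D=1$ its quantile function is the average of their quantile functions [1].

**Lemma 2.1** *The mean of $\bar\nu$ is the average of the means of the $\nu_k$, and its total variance is at most the average of their total variances. Also $\bar\nu^\circ$ is a barycenter of the $\nu_k^\circ$. For every $\rho$,*

$$W_2^2(\bar\nu,\rho)\le\frac4K\sum_kW_2^2(\nu_k,\rho).$$

### 2.3 Local rules and measures of accuracy

A *local rule* is a measurable map sending $X_{[k]}$ to a probability measure $\nu_k$ on $\mathbb R^D$ with finite second moment. It may depend on $K$, $m$, the model, and the prior. Monte Carlo output is included by treating an independent seed as part of each subset. Let $\overline\Pi_n$ be a measurably chosen barycenter of the $\nu_k$.

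The *powered rule* [12; 15] takes the posterior of $\psi$ after raising the subset likelihood to the power $K$. The *contracted rule* takes the ordinary subset posterior and shrinks it about its mean by the factor $K^{-1/2}$. Related affine corrections appear in [18].

The relative errors of the barycenter and of the normal approximation, and the relative bias, are defined by

$$\delta^2=\frac{EW_2^2(\overline\Pi_n,\Pi_n)}{R_n},\qquad
\Gamma_n^2=\frac{EW_2^2\{\Pi_n,\mathcal N(M_n,S_n)\}}{R_n},\qquad
\beta_n^2=\frac{B_n}{R_n}.$$

A stronger notion of normality includes frequentist calibration:

$$(\Gamma_n^*)^2=\frac{EW_2^2\{\Pi_n,\mathcal N(M_n,V_n)\}+EW_2^2\{\mathcal L_\theta(M_n),\mathcal N(\psi,V_n)\}}{R_n}.$$

We have $\beta_n\le\Gamma_n^*$, and Gelbrich's inequality gives $\Gamma_n\le2\Gamma_n^*$.

**Definition 2.1** *A sequence of rules is* accurate for $K$ *if $\delta\to0$ as $m\to\infty$ with $K$ fixed. The* Bernstein–von Mises property *holds if $\Gamma_n^*\to0$.*

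## 3 Contributions and main results

This section first bounds the error of the normal approximation by that of the barycenter at a single sample size. It then gives the asymptotic results. Proofs are collected in the supplementary materials.

### 3.1 A finite sample comparison with the normal approximation

Assume $\delta<\infty$. Let $T_k$ be the mean of $\nu_k$, so that $\overline\Pi_n$ has mean $\bar T=K^{-1}\sum_kT_k$. Put

$$\zeta_k=\frac{E_\theta T_k-T_k}{K},\qquad
\delta_0^2=\frac{E\|\bar T-M_n\|^2}{R_n}\le\delta^2,\qquad
\kappa^2=\frac{E\max_k\|\zeta_k\|^2}{R_n}.$$

**Lemma 3.1** *With $B_T=E\|E_\theta T_1-\psi\|^2$,*

$$(1+\delta_0^2)R_n=\frac{R_m+E\|T_1-M_m\|^2}{K}+\Big(1-\frac1K\Big)B_T. \tag{2}$$

A large $K$ does not by itself make $\bar T$ normal, because rare subsets could carry its variance. The next result excludes this when $\bar T$ is nearly a posterior mean and nearly unbiased.

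**Proposition 3.1** *If $\delta_0^2+\beta_n^2+1/K\le\varepsilon^2\le1$, then $\kappa\le C\sqrt D\,\varepsilon\log(e/\varepsilon)$.*

Thus a Lindeberg condition follows from the accuracy of the method and need not be assumed. It concerns the sampling law, however, while the posterior conditions on all the data. Our main theorem reaches the posterior.

**Theorem 3.1** *Let $D=1$. For any model, prior, $K$, $m$, and local rule, put $\varepsilon^2=\delta^2+\beta_n^2+1/K$. If $\varepsilon\le1$, then*

$$\Gamma_n\le2\Gamma_n^*\le C\varepsilon\log(e/\varepsilon).$$

Intuitively, suppose the bias and $K^{-1/2}$ are too small to account for the non-normality of the posterior. Then no barycenter improves on the normal approximation by more than a logarithmic factor. Since $C$ is universal, the model, the prior, and the dimension of $\theta$ may all change with $n$. The proof also allows arbitrary dependence within a subset.

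The bias term can be dropped when pooling $K$ subsets divides the risk by at least $K$.

**Corollary 3.1** *If $K\ge2$ and $KR_n\le R_m$, then $\beta_n\le3\delta$. Hence Theorem 3.1 holds with $\varepsilon^2=10\delta^2+1/K$.*

### 3.2 Asymptotic characterization

We now fix the model and prior and allow any $D$. At the parametric rate, where doubling the sample halves the risk, there is a complete answer.

**Theorem 3.2** *The following are equivalent.*

*(a) The contracted rule is accurate for $K=2$.*

*(b) The contracted rule is accurate for every $K$.*

*(c) Some rule is accurate for $K=2$, and $\limsup_n R_{2n}/R_n\le1/2$.*

*(d) $\beta_n\to0$ and $R_{2n}/R_n\to1/2$.*

*(e) The Bernstein–von Mises property holds and $R_{2n}/R_n\to1/2$.*

At this rate, successfully merging two halves of the data by any rule forces a Gaussian posterior with the correct frequentist covariance. Moreover, the contracted rule works whenever any rule does.

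At slower rates the bias is usually comparable to the posterior spread. We measure the largest influence of one subset on the full posterior mean by

$$\lambda_{K,m}^2=R_n^{-1}E\max_k\|E_\theta[M_n\mid X_{[k]}]-E_\theta M_n\|^2 .$$

This quantity does not depend on the local rule.

**Theorem 3.3** *Suppose that $\limsup_nR_{an}/R_n<1$ for some integer $a$, and that $\lim_K\limsup_m\lambda_{K,m}=0$. If for every $K$ some rule is accurate, then $\Gamma_n\to0$.*

The first condition holds whenever $R_n\asymp n^{-\alpha}$ with $\alpha>0$. The proof uses only $\delta_0\to0$. The theorem therefore also covers methods that average local draws, under any coupling of those draws.

## 4 Examples

Three examples show that the terms and hypotheses above are needed.

### 4.1 The bias term

Let $X_i$ be gamma with known shape $t/n$ and scale $\theta=\psi$, and let $1/\theta\sim\mathrm{Gamma}(3,1)$. The posterior is the law of $(1+\sum_iX_i)/G$ with $G\sim\mathrm{Gamma}(3+t,1)$. The powered rule gives the law of $(1+K\sum_{i\in[k]}X_i)/G$. Averaging quantiles shows that $\delta=0$ for every $K$.

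Direct calculation gives $R_n=1/\{2(2+t)\}$ and $\beta_n^2=2/(2+t)$. For $t\ge2$, a standardized posterior draw $U$ has skewness $4\sqrt{1+t}/t$ and a uniformly bounded fourth moment. For any coupling with $Z\sim\gamma$,

$$|EU^3|\le\|U-Z\|_2\,\|U^2+UZ+Z^2\|_2 .$$

Hence $\Gamma_n\ge c\beta_n$. Taking $K$ large shows that the dependence on $\beta_n$ in Theorem 3.1 is optimal up to the logarithm.

### 4.2 The barycenter term

Let $X_i=(Y_i,\theta\bmod h)$, where $Y_i\sim\mathcal N(\theta,1)$ and $h\le n^{-1/2}$. Let $\psi=\theta$ be uniform on $[-\tau,\tau]$, and let $\tau\to\infty$. In the limit the posterior is proportional to the $\mathcal N(\bar Y,1/n)$ density on a lattice of spacing $h$. Its mean is unbiased by symmetry, and its lattice support gives $\Gamma_n\ge ch\sqrt n$.

The laws of the lattice index for different offsets are ordered in likelihood ratio. Each lattice law is therefore within $2h$ of their mixture $\mathcal N(\bar Y,1/n)$. The rule $\nu_k=\mathcal N(\bar Y_{[k]},1/n)$ has $\delta\le Ch\sqrt n$, so the dependence on $\delta$ is also optimal up to the logarithm.

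### 4.3 The influence condition

Modify Section 4.1 so that the shape is $1/j$. Here $j$ is an observed positive integer, independent of the scale, with prior $p_j\propto j^{-3/2}$. The powered rule still has $\delta=0$, and

$$R_n=\sum_j\frac{p_j}{2(2+n/j)}\asymp n^{-1/2}.$$

The labels $j\ge n$ carry a fixed fraction of this risk. Their posteriors are inverse gamma with shape between 3 and 4, so $\liminf\Gamma_n>0$. The condition on $\lambda_{K,m}$ cannot be deleted from Theorem 3.3.

## 5 Discussion

The Gaussian posteriors in the existing theory of WASP reflect a restriction of the method itself. With many subsets, a barycenter can reproduce a markedly non-Gaussian scalar posterior only if the posterior mean is appreciably biased. At the parametric rate, even two subsets force asymptotic normality. Outside these exceptions, an accurate method for non-Gaussian posteriors must change the combining step, since no local computation can repair it.

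Our statements average over the prior and say nothing about sets of prior probability zero. They concern the barycenter itself, and not its restriction to a fixed support as in the linear program of [15]. We do not know whether the logarithm or the power $K^{-1/2}$ in Theorem 3.1 can be improved, or whether that theorem extends to $D>1$.

## Supplementary materials

### A Proofs of Lemmas 2.1 and 3.1 and Corollary 3.1

*Lemma 2.1.* Let $Z\sim\bar\nu$ be optimally coupled with each $Y_k\sim\nu_k$. Then

$$\sum_kE\|Z-Y_k\|^2=KE\|Z-\bar Y\|^2+\sum_kE\|\bar Y-Y_k\|^2 .$$

Minimality forces $Z=\bar Y$, which gives the claims on the mean and variance. The claim on $\bar\nu^\circ$ follows by separating means in $W_2^2$. Finally, average the inequality $W_2^2(\bar\nu,\rho)\le2W_2^2(\bar\nu,\nu_k)+2W_2^2(\nu_k,\rho)$ over $k$ and use minimality. ∎

*Lemma 3.1.* A sum of conditionally i.i.d. terms is square integrable only if its terms are, so $T_k\in L^2$. Conditional independence gives

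$$E\|\bar T-\psi\|^2=K^{-1}E\|T_1-\psi\|^2+(1-1/K)B_T .$$

Now use the orthogonality of $\psi-M_n$ to functions of the data, and of $\psi-M_m$ to functions of $X_{[1]}$. ∎

*Corollary 3.1.* By (2), $B_T\le2\delta^2R_n$. Also $\sqrt{B_n}\le\sqrt{B_T}+\delta\sqrt{R_n}$. ∎

### B Proof of Proposition 3.1

Scale so that $R_n=1$. It suffices to treat one coordinate, and we keep the notation $\kappa$ for it. Put $U=\psi-M_n$ and $W=\sum_k\zeta_k$. The two terms in

$$W-U=(E_\theta M_n-\psi)+\{M_n-\bar T-E_\theta(M_n-\bar T)\}$$

are orthogonal. Hence

$$\|W-U\|_2\le\varepsilon,\qquad\|W\|_2\le2. \tag{3}$$

Let $a_j=\max_{k\le j}\zeta_k$ and $b_j=\min_{k\le j}\zeta_k$. The variable $F_j=a_j+b_j-2W/K$ is unchanged by a common shift of the $\zeta_k$. It is therefore a function of the data alone, and $EUF_j=0$. Since $\|F_j\|_2\le4\kappa$,

$$E[W(a_j+b_j)]\le8/K+4\varepsilon\kappa. \tag{4}$$

For a centered variable $\zeta$ and a constant $x$,

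$$E[\zeta\max(\zeta,x)]\ge\tfrac12E(\zeta_+^2-x_+^2)_+ .$$

Indeed, for $x\ge0$ the left side equals $E\zeta(\zeta-x)_+$, and $\zeta\ge(\zeta+x)/2$ on $\{\zeta>x\}$. For $x<0$ we have $\zeta\max(\zeta,x)\ge\zeta_+^2$.

By symmetry and conditional independence, for $j\ge2$,

$$E_\theta[Wa_j]=jE_\theta[\zeta_j\max(\zeta_j,a_{j-1})]\ge\tfrac j2E_\theta[(a_j)_+^2-(a_{j-1})_+^2].$$

The same argument applies to $-\zeta_k$. With $u_j=E[(a_j)_+^2+(b_j)_-^2]$, inequality (4) yields

$$u_j-u_{j-1}\le\frac2j(8\varepsilon^2+4\varepsilon\kappa).$$

Also $u_j\le jE\zeta_1^2\le4j/K$ and $\kappa^2\le u_K$. Start from $j_0=\lceil K\varepsilon^2\rceil\le\min(K,2K\varepsilon^2)$ and sum the increments up to $K$:

$$\kappa^2\le8\varepsilon^2+4\log(1/\varepsilon)\,(8\varepsilon^2+4\varepsilon\kappa).$$

Solving this quadratic inequality proves the proposition. ∎

### C Proof of Theorem 3.1

Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$. We use Bobkov's theorem [3] for $p=4$: if independent centered variables $\xi_k$ have total variance one, then the order 4 Wasserstein distance between the law of their sum and $\gamma$ is at most $C(\sum_kE\xi_k^6)^{1/4}$.

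**Lemma C.1** *There is a universal $A\ge1$ with the following property. Let $\xi_k$ be independent and centered, with $|\xi_k|\le b$, and let $\Xi=\sum_k\xi_k$ have variance one. Let $Z\sim\gamma$ be the quantile coupling of $\Xi$, constructed with an independent uniform variable. Then $\|\Xi-Z\|_4\le Cb$. If the pairs $(L_k,\xi_k)$ are independent and $L=\sum_kL_k\in L^2$, then*

$$|E[Lh_j(Z)]|\le A^jb\,\mathrm{sd}(L),\qquad j\ge2.$$

*Proof.* The first claim follows from $\sum_kE\xi_k^6\le b^4$. For the second, define the Hájek projection seminorm by $|F|_*^2=\sum_k\mathrm{Var}\,E[F\mid\xi_k]$, which satisfies $|F|_*\le\|F\|_2$. By Cauchy–Schwarz it suffices to show $|h_j(Z)|_*\le A^jb$. If $jb^2>1$, this follows from $\|h_j(Z)\|_2=1$.

Assume $jb^2\le1$. Cauchy's estimate for $e^{tx-t^2/2}=\sum_it^ih_i(x)/\sqrt{i!}$ on $|t|=\sqrt j$ gives $|h_i(x)|\le e^{j/2+\sqrt j|x|}$ for $i\le j$. Hence $|h_j'(x)|+|h_j''(x)|\le C^je^{\sqrt j|x|}$.

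Let $\Xi'$ be either $\Xi$ or $\Xi-\xi_k+y$ with $|y|\le b$. Then $\|\Xi'-Z\|_4\le Cb$. The bound $Ee^{t\xi_k}\le\exp(e^{|t|b}t^2E\xi_k^2/2)$ gives $\|e^{\sqrt j|\Xi'|}\|_4\le C^j$, and the same holds for $Z$. The mean value theorem, Hölder's inequality, and $Eh_j'(Z)=0$ now give

$$\|h_j(\Xi)-h_j(Z)\|_2\le C^jb,\qquad|Eh_j'(\Xi')|\le C^jb .$$

So $y\mapsto Eh_j(\Xi-\xi_k+y)$ is $C^jb$-Lipschitz on $[-b,b]$. It follows that $|h_j(\Xi)|_*^2\le C^{2j}b^2\sum_kE\xi_k^2$, and the triangle inequality finishes the proof. ∎

We also need a truncation bound. For $K$ i.i.d. vectors with $\mu^2=E\max_k\|\zeta_k\|^2$,

$$K\,E\big[\|\zeta_1\|^2\,1\{\|\zeta_1\|>2\mu\}\big]\le\tfrac43\mu^2. \tag{5}$$

To see this, restrict the maximum to the disjoint events on which exactly one norm exceeds $2\mu$. By Markov's inequality, the other $K-1$ norms are all at most $2\mu$ with probability at least $3/4$.

**Lemma C.2** *Let $(\zeta_k,q_k)$, $k\le K$, be i.i.d. square integrable elements of $\mathbb R\times L^2(\gamma)$, with $E\zeta_k=0$ and $\int q_k\,d\gamma=0$. Put*

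$$W=\sum_k\zeta_k,\qquad q=\sum_kq_k,\qquad\hat s^2=\sum_k(\zeta_k-W/K)^2,$$

$$\mu^2=E\max_k\zeta_k^2,\qquad\eta^2=E\|q-\hat s\,\mathrm{id}\|_\gamma^2 .$$

*Let $\hat f$ be the primitive of $q-\hat s\,\mathrm{id}$ with $\int\hat f\,d\gamma=0$. There are a constant $s\ge0$ and, on an enlarged probability space, a variable $Z\sim\gamma$ such that*

$$\|W-sZ\|_2+\|(\hat s-s)(1+|Z|)\|_2\le C\mu, \tag{6}$$

$$E[\hat s\hat f(Z)]\le C\mu(\eta+\mu). \tag{7}$$

*Proof.* **Step 1: truncation.** Let $I_k=1\{|\zeta_k|>2\mu\}$ and $J^2=\sum_k\zeta_k^2I_k$. By (5), $EJ^2\le4\mu^2/3$.

Put $\zeta_k'=\zeta_k$ if $I_k=0$. Otherwise draw $\zeta_k'$ independently from the law of $\zeta_k$ given $I_k=0$. The $\zeta_k'$ are i.i.d. and independent of the vector $(\zeta_kI_k)_k$, and $\sum_k(\zeta_k-\zeta_k')^2\le4J^2$.

Let $W'=\sum_k(\zeta_k'-E\zeta_k')$ and $s^2=\mathrm{Var}\,W'$. Then

$$\|W-W'\|_2\le3\mu,\qquad\sqrt K\,|E\zeta_1'|\le3\mu,\qquad s\le2\sqrt K\mu. \tag{8}$$

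**Step 2: construction of $Z$.** Fix the integer $G=\lceil32A^2\rceil$. If $s\le2\sqrt G\mu$, then $E\hat s^2\le EW^2\le C\mu^2$, and a $Z$ independent of everything satisfies (6) and (7). So assume $s>2\sqrt G\mu$, which implies $K>G$.

Split the indices into $G$ groups whose sizes differ by at most one. Write the size of group $g$ as $\rho_g^2K$, so that $(2G)^{-1/2}\le\rho_g\le1/(4A)$. In group $g$ apply Lemma C.1 to the variables $(\zeta_k'-E\zeta_k')/(\rho_gs)$, which are bounded by $b=C\mu/s$. This gives independent standard normal variables $Z_g$.

Set $Z=\sum_g\rho_gZ_g$. Then $Z\sim\gamma$ and $\|W'-sZ\|_2\le C\mu$. The vector $(Z_g)_g$ is independent of $J$.

**Step 3: the scale.** Let $Q=\sum_k(\zeta_k'^2-E\zeta_k'^2)$ and $d=\hat s-s$. The summands of $Q$ are bounded by $4\mu^2$, and $\mathrm{sd}(Q)\le4\mu s$. Expanding fourth moments gives $\|Q\|_4\le C\mu s$ and $\|W'\|_4\le Cs$. Define

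$$N_0=\mu+|W'|/\sqrt K+|Q|/s,\qquad N=J+N_0 .$$

Then $\|N_0\|_4\le C\mu$. Since $J$ is independent of $Z$,

$$E[N^2(1+Z^2)]\le C\mu^2. \tag{9}$$

We have $\hat s^2=\sum_k\zeta_k^2-W^2/K$ and $|\sum_k(\zeta_k^2-\zeta_k'^2)|\le J^2$. By (8), $|W|/\sqrt K\le|W'|/\sqrt K+3\mu+2J$. Hence

$$|\hat s^2-s^2-Q|\le CN^2 .$$

Because $|d|\max(s,|d|)\le|\hat s^2-s^2|$, it follows that $|d|\le CN$. With (8) and (9), this proves (6).

Next, $2\hat sd=\hat s^2-s^2+d^2$ differs from $Q$ by at most $CN^2$. If $Q_g$ is the part of $Q$ from group $g$, then $E[Q_gh_2(Z)]=\rho_g^2E[Q_gh_2(Z_g)]$. Lemma C.1 bounds this in absolute value by $Cb\mu s\le C\mu^2$. Therefore

$$|E[\hat sd\,(Z^2-1)]|\le C\mu^2. \tag{10}$$

**Step 4: the shape.** Let $f_g$ be the $\gamma$-centered primitive of $\sum_{k\in g}(q_k-s\,\mathrm{id}/K)$, and let $f=\sum_gf_g$. Put $\eta_0^2=E\|q-s\,\mathrm{id}\|_\gamma^2$, so that $\eta_0\le\eta+C\mu$. The Gaussian Poincaré inequality and the i.i.d. structure give

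$$E\|f_g\|_\gamma^2\le E\|f_g'\|_\gamma^2\le\eta_0^2 .$$

Each Hermite coefficient $c_{g,j}$ of $f_g$ is a sum of independent contributions, one from each $k\in g$. Moreover $c_{g,0}=0$ and $c_{g,1}=\int f_g'\,d\gamma=0$.

Condition on $J$ and on all variables of group $g$, including $Z_g$. The other $Z_{g'}$ remain independent standard normal. So $Z$ has $\gamma$-density $r_g(Z_g,\cdot)$, where

$$r_g(x,z)=\sum_j\rho_g^jh_j(x)h_j(z)$$

is Mehler's kernel. A Gaussian integral shows that this kernel is in $L^3(\gamma\otimes\gamma)$ when $\rho_g<1/2$. Its norm is at most $C$ here, since $\rho_g\le1/4$. By Lemma C.1,

$$|Ef_g(Z)|=\Big|\sum_{j\ge2}\rho_g^jE[c_{g,j}h_j(Z_g)]\Big|\le b\eta_0\sum_{j\ge2}4^{-j}.$$

Thus $s|Ef(Z)|\le C\mu\eta_0$. The same conditional density and Hölder's inequality give

$$E[J|f_g(Z)|]\le\eta_0\|J\|_2\|r_g\|_{L^2},\qquad E|f_g(Z)|^{4/3}\le\eta_0^{4/3}\|r_g\|_{L^3}.$$

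The first bound uses the independence of $J$ and $Z_g$. Since $|d|\le C(J+N_0)$ and $\|N_0\|_4\le C\mu$, we obtain $E|d\,f(Z)|\le C\mu\eta_0$. Finally,

$$\hat s\hat f(Z)=sf(Z)+d\,f(Z)-\tfrac12\hat sd\,(Z^2-1),$$

and (10) completes the proof of (7). ∎

*Proof of Theorem 3.1.* Scale so that $R_n=1$, and put $\ell=\varepsilon\log(e/\varepsilon)$ and $U=\psi-M_n$. With $\Phi$ the standard normal distribution function, define

$$q_k(z)=\{F_{\nu_k}^{-1}(\Phi(z))-T_k\}/K .$$

Then $q=\sum_kq_k$ is the nondecreasing map carrying $\gamma$ to $\overline\Pi_n^\circ$.

Let $q^*$ be the corresponding map for $\Pi_n^\circ$. The randomized probability integral transform, applied given the data, produces $Y\sim\gamma$ independent of the data with $U=q^*(Y)$. Monotone couplings are optimal, so $\|q(Y)-U\|_2\le\delta$.

Apply Lemma C.2 given $\theta$. Its construction is measurable in $\theta$, and it yields $s(\theta)$, $\mu(\theta)$, $\eta(\theta)$, and $Z$. Proposition 3.1 gives $\|\mu\|_2\le C\ell$. By (3) and (6),

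$$\|U-sZ\|_2+\|\hat s-s\|_2+\|q(Y)-\hat sZ\|_2\le C\ell. \tag{11}$$

The function $\hat f(z)+\hat sz^2/2$ is convex with subgradient $q$. Write its supporting line inequality at $Y$, evaluate at $Z$, and multiply by $2\hat s$. The result is

$$\{q(Y)-\hat sY\}^2+2\hat s\hat f(Y)\le\{q(Y)-\hat sZ\}^2+2\hat s\hat f(Z). \tag{12}$$

The statistic $\hat s$ is invariant under a common shift of the $\zeta_k$. So $\hat s$, $q$, and $\hat f$ are functions of the data and are independent of $Y$. The left side of (12) therefore has expectation $\|\eta\|_2^2$. Bounding the right side by (7) and (11) gives

$$\|\eta\|_2^2\le C\ell^2+C\ell\|\eta\|_2 ,$$

and hence $\|\eta\|_2\le C\ell$.

In root mean square, $W_2\{\Pi_n^\circ,\mathcal N(0,s^2)\}$ is now at most $\delta+\|\eta\|_2+\|\hat s-s\|_2\le C\ell$. Also, both $W_2^2\{\mathcal L_\theta(U),\mathcal N(0,s^2)\}$ and $(\sqrt{V_n}-s)^2$ are at most $E_\theta(U-sZ)^2$. The triangle inequality and (11) give $\Gamma_n^*\le C\ell$. ∎

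### D Proof of Theorem 3.3

McLeish's theorem [11, Theorem 2.3] concerns arrays of real martingale differences. If the row maxima of their absolute values tend to zero in $L^2$ and the row sums of squares tend to one in probability, then the row sums converge in law to $\gamma$. We need a homogeneous form.

**Lemma D.1** *For every $\alpha>0$ there is $C_{\alpha,D}$ such that, for all finite sequences of square integrable martingale differences $\Delta_j\in\mathbb R^D$ and all covariance matrices $\Sigma$,*

$$W_2^2\Big\{\mathcal L\Big(\sum_j\Delta_j\Big),\mathcal N(0,\Sigma)\Big\}\le\alpha\,\mathrm{tr}\,\Sigma+C_{\alpha,D}\,\omega,$$

*where $\omega=E\max_j\|\Delta_j\|^2+E\|\sum_j\Delta_j\Delta_j^T-\Sigma\|_F$.*

*Proof.* The independent coupling bounds the left side by $2\,\mathrm{tr}\,\Sigma+\sqrt D\,\omega$. If the lemma failed, rescaling would give a sequence of examples with $\mathrm{tr}\,\Sigma=1$, $\omega\to0$, and $W_2^2>\alpha$. Pass to a subsequence on which $\Sigma$ converges. McLeish's theorem and the Cramér–Wold device give weak convergence to the limiting normal law, with degenerate directions handled by Chebyshev's inequality. Second moments converge as well, so $W_2\to0$, a contradiction. ∎

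For independent vectors $\xi_k$, symmetrization and Cauchy–Schwarz give

$$E\Big\|\sum_k(\xi_k\xi_k^T-E\xi_k\xi_k^T)\Big\|_F\le2E\Big(\sum_k\|\xi_k\|^4\Big)^{1/2}\le2\Big(E\max_k\|\xi_k\|^2\sum_kE\|\xi_k\|^2\Big)^{1/2}. \tag{13}$$

*Proof of Theorem 3.3.* Averaging $T_k$ over any random seed does not increase $\delta_0$, so assume there are no seeds. Since $-\zeta_k=E_\theta[\bar T\mid X_{[k]}]-E_\theta\bar T$, Bessel's inequality gives

$$|\kappa-\lambda_{K,m}|\le\delta_0. \tag{14}$$

Fix integers $H,L\ge2$. For arbitrary large $n$, put $m=\lfloor n/L\rfloor$ and $R=R_{Lm}$, so that $Lm\le n\le(L+1)m$. Call a quantity *negligible* if the limit superior in $n$ of its ratio to $R$ tends to zero as $L\to\infty$, with $H$ fixed.

For $L<j\le HL$, let $T_{j,k}$, $\bar T_j$, and $\zeta_{j,k}$ belong to the accurate rule for $j$ subsets of size $m$. Put

$$\Delta_j=M_{jm}-M_{(j-1)m},\qquad\xi_j=-\zeta_{j,j},$$

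$$w_j=E_\theta\|\xi_j\|^2,\qquad\mu_j^2=E_\theta\max_{k\le j}\|\zeta_{j,k}\|^2 .$$

The $\xi_j$ are independent given $\theta$. By (14), $E\mu_j^2\le(\lambda^2+o(1))R$, where $\lambda=\sup_{j>L}\limsup_m\lambda_{j,m}$ tends to zero as $L\to\infty$.

**Step 1: increments.** We have $jw_j\le E_\theta\|\bar T_j-\psi\|^2$. Doob's inequality gives $E\max_j\|M_{jm}-\psi\|^2\le9R$. By accuracy,

$$E\max_jw_j\le(9+o(1))R/L. \tag{15}$$

Let $\mathcal G_j$ be generated by the first $jm$ observations, and let $t_j=E_\theta T_{j,1}$. Up to an $L^2$ error $o(\sqrt R)$, the increment $\Delta_j$ equals

$$\bar T_j-E[\bar T_j\mid\mathcal G_{j-1}]=\xi_j+\frac{t_j-E[t_j\mid\mathcal G_{j-1}]}{j}.$$

The conditional expectation estimates $t_j$ at least as well as the average of $T_{j,1},\ldots,T_{j,j-1}$. So the last term has second moment at most $Ew_j/(j-1)$.

By (15), $\sum_jE\|\Delta_j-\xi_j\|^2$ is negligible. So is $E\|\Delta_{L+1}\|^2=R-R_{(L+1)m}$, and hence so is $R-R_n$.

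**Step 2: the largest increment.** From now on $j$ ranges over $L+2,\ldots,HL$. Pointwise,

$$\max_j\|\xi_j\|^2\le\sum_j\|\xi_j\|^2\,1\{\|\xi_j\|>2\mu_j\}+2\Big(\sum_j\mu_j^2\|\xi_j\|^2\Big)^{1/2}.$$

By (5) and (15), the expectation is at most

$$\frac2L\sum_jE\mu_j^2+2\Big(E\max_jw_j\sum_jE\mu_j^2\Big)^{1/2}\le(2H\lambda^2+6\sqrt H\lambda+o(1))R .$$

Thus $E\max_j\|\xi_j\|^2$ and $E\max_j\|\Delta_j\|^2$ are negligible.

**Step 3: the quadratic variation is known in advance.** Let $\Sigma_\theta=\sum_j\mathrm{Cov}_\theta\,\xi_j$. Steps 1 and 2, with (13) applied given $\theta$, show that $E\|\sum_j\Delta_j\Delta_j^T-\Sigma_\theta\|_F$ is negligible.

Let $\hat C_j$ be the sample covariance, with divisor $L$, of $\zeta_{j,1},\ldots,\zeta_{j,L}$. By shift invariance it is a function of the first $Lm$ observations. Using (13) again,

$$E\|\hat C_j-\mathrm{Cov}_\theta\,\xi_j\|_F\le\frac2L\big(E\mu_j^2\cdot LEw_j\big)^{1/2}+\frac{Ew_j}L\le\Big(6\lambda+\frac9L+o(1)\Big)\frac RL .$$

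For $\hat\Sigma=\sum_j\hat C_j$, the error $E\|\hat\Sigma-\Sigma_\theta\|_F$ is therefore negligible. Also $E\,\mathrm{tr}\,\hat\Sigma\le(9H+o(1))R$.

**Step 4: conclusion.** Given $X_1,\ldots,X_n$, the $\Delta_j$ are martingale differences and $\hat\Sigma$ is fixed. Apply Lemma D.1 conditionally, with $\alpha$ arbitrarily small. The expected squared distance between the conditional law of $\sum_j\Delta_j$ and $\mathcal N(0,\hat\Sigma)$ is then negligible.

The remainder $\psi-M_n-\sum_j\Delta_j$ has second moment $R_n-R_{(L+1)m}+R_{HLm}$. Using (1) to replace $\hat\Sigma$ by $\Sigma_\theta$, we obtain

$$\limsup_L\limsup_n\frac{EW_2^2\{\Pi_n,\mathcal N(M_n,\Sigma_\theta)\}}{R_n}\le\limsup_n\frac{R_{Hn}}{R_n}. \tag{16}$$

The right side tends to zero along $H=a^i$. Gelbrich's inequality allows us to replace $\Sigma_\theta$ by $S_n$ at the cost of a factor four. Hence $\Gamma_n\to0$. ∎

### E Proof of Theorem 3.2

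Clearly (b) implies (a).

**(a) implies (c).** By Lemma 2.1, the expected total variance of the barycenter is at most $R_m/2$. Accuracy gives $R_{2m}\le(1+o(1))R_m/2$.

**(c) implies (d).** Identity (2) with $K=2$ gives

$$R_m+E\|T_1-M_m\|^2+B_T=(2+o(1))R_{2m}\le(1+o(1))R_m .$$

So $R_{2m}/R_m\to1/2$, and both $E\|T_1-M_m\|^2$ and $B_T$ are $o(R_m)$. Hence $B_m=o(R_m)$.

**A consequence of (d).** Take $T_k$ to be the subset posterior mean. By (2), $R_{Km}\le(1/K+o(1))R_m$ for every $K$. With $p=\lfloor2^i/K\rfloor\ge1$,

$$(2^{-i}+o(1))R_m=R_{2^im}\le R_{pKm}\le(1/p+o(1))R_{Km}.$$

Letting $i\to\infty$ and using (2) once more gives, for every $K$,

$$KR_{Km}/R_m\to1,\qquad\delta_0\to0. \tag{17}$$

**(d) implies (e).** By (17) and Proposition 3.1, $\limsup_m\kappa\le C\sqrt{D/K}\log(eK)$. By (14), the influence condition of Theorem 3.3 holds. That proof uses only $\delta_0\to0$, so (16) holds with

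$$\Sigma_\theta=V_m\sum_{j=L+2}^{HL}j^{-2}.$$

Since $L\sum_jj^{-2}\to1-1/H$, we may replace $\Sigma_\theta$ by $V_m/L$ on letting $H\to\infty$.

Let $\bar T_L$ be the average of the first $L$ subset posterior means. Its covariance given $\theta$ is $V_m/L$, and $E\|\bar T_L-M_n\|^2$ is negligible by (17). Gelbrich's inequality gives

$$W_2^2\{\mathcal N(0,V_m/L),\mathcal N(0,V_n)\}\le E_\theta\|\bar T_L-M_n\|^2. \tag{18}$$

So the first term of $(\Gamma_n^*)^2$ tends to zero.

For the second term, apply Lemma D.1 given $\theta$ to $-\zeta_{L,1},\ldots,-\zeta_{L,L}$ with $\Sigma=V_m/L$. By Proposition 3.1 and (13), $E\omega$ is negligible. Since $B_m=o(R)$, the quantity $EW_2^2\{\mathcal L_\theta(\bar T_L),\mathcal N(\psi,V_m/L)\}$ is negligible. Replace $\bar T_L$ by $M_n$ and use (18). This proves $\Gamma_n^*\to0$.

**(e) implies (b).** Since $\beta_n\le\Gamma_n^*$, statement (d) holds, and so does (17). Fix $K$ and let $n=Km$. By (17), the means of $\overline\Pi_n$ and $\Pi_n$ differ by $o(\sqrt{R_n})$ in $L^2$. Consider the chain

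$$\overline\Pi_n^\circ,\qquad\mathcal N(0,V_m/K),\qquad\mathcal N(0,V_n),\qquad\Pi_n^\circ .$$

The expected squared distances between consecutive terms are at most $4(\Gamma_m^*)^2R_m/K$, $\delta_0^2R_n$, and $(\Gamma_n^*)^2R_n$. These bounds come from Lemma 2.1, from (18) with $L=K$, and from the definition of $\Gamma_n^*$. Each is $o(R_n)$, so $\delta\to0$. ∎
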